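\documentclass[11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\Tb}{\mathcal{T}_{\rm b}}
\newcommand{\Tf}{\mathcal{T}_{\rm f}}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Mesh independence of Newton iterations for MFGC]{Newton iterations near nondegenerate solutions of mean field games of controls: mesh independence under a time-step condition}
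\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zorkot proved that Newton's method for a second-order mean field game of controls (MFGC) on the torus converges quadratically near a stable solution, at the continuous level and under a contraction condition on the control interaction. We strengthen this theorem in two ways. First, we replace contraction by a weaker nondegeneracy condition at each fixed time. This condition cannot be omitted, and together with stability it is equivalent to the invertibility of the linearized system. Second, near stable solutions satisfying it, we prove local convergence of Newton's method for fully discrete semi-Lagrangian (SL) schemes, with a radius and constants independent of the mesh, and a maximum-norm error estimate. The main mesh requirement is that the viscosity $\mu_h$ created by interpolation satisfy $\sqrt{\Delta t}\ll\mu_h\ll1$. When the diffusive displacement stays away from the grid nodes, this reads $h^2\ll\Delta t\ll h^{4/3}$. The uniform Newton estimate is quadratic for the $2^d$-point stencil. For the $2d$-point stencil in dimension $d\ge2$ it has an additional linear term, whose coefficient vanishes under refinement. A one-dimensional example with a decreasing coupling shows that the exponent $4/3$ is sharp.
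\end{abstract}

\maketitle

\section{Introduction}

A mean field game (MFG) describes an equilibrium of a continuum of agents by a backward Hamilton--Jacobi--Bellman (HJB) equation and a forward Fokker--Planck (FP) equation \cite{LL07,HMC06}. In a mean field game of controls (MFGC), each agent also reacts to the controls of the others, and a fixed-point relation has to be solved at every time. This relation is usually handled by a contraction or a monotonicity assumption; see Kobeissi \cite{Kob22,Kob20} and the recent study \cite{LLLM}.

Newton's method is a standard solver for such systems. Achdou and Kobeissi \cite{AK21} applied it to a finite difference scheme for MFGC. At the continuous level, its local quadratic convergence is due to Camilli and Tang \cite{CT} for monotone MFG, and to Berry, Ley and Silva \cite{BLS} for stationary MFG near solutions that are stable in the sense of \cite{BC18}. Zorkot \cite[Theorem~3.3]{Z} obtained it for stable solutions of MFGC under the contraction condition of \cite{Kob22}. Building on \cite{CS15,CZ}, the same paper introduces a semi-Lagrangian (SL) scheme for MFGC, and leaves open the existence of discrete solutions, their convergence, and the convergence of the discrete Newton iterations. The convergence results for second-order SL schemes in \cite{CS15,CEJ}, like the error estimates of \cite{BLP} for a theta-scheme, concern regularizing couplings and no interaction through the controls. Near stable solutions of time-dependent MFG, Berry \cite{Ber} proved error estimates for finite elements in space, with continuous time.

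Our purpose is to remove the contraction condition from the theorem of \cite{Z} and to carry the theorem over to the fully discrete system. At the continuous level, we show that the linearized system is invertible exactly when the solution is stable and \emph{statically nondegenerate}, meaning that the linearized control relation is injective at each fixed time (Theorem~\ref{thm:cont}). Local quadratic convergence follows. Stability alone does not suffice (Proposition~\ref{prop:counter}). Static nondegeneracy is implied by contraction, and also by the infinitesimal monotonicity condition of \cite{Z} (Proposition~\ref{prop:suff}).

Our main result, Theorem~\ref{thm:main}, concerns the SL scheme. Let $h$ be the mesh size, $\tau=\Delta t$ the time step, and $\sigma\asymp\sqrt\tau$ the diffusive displacement. Assume $\sigma\ge h$ and let $\theta$ be the fractional part of $\sigma/h$. Interpolation adds a viscosity proportional to $\mu_h=\theta(1-\theta)h^2/\tau$, and we require
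\begin{equation}\label{eq:window}
\sqrt\tau\ll\mu_h\ll1 .
\end{equation}
For $\theta$ away from $0$ and $1$ this is $h^2\ll\tau\ll h^{4/3}$, which contains the scaling $\tau\asymp h^{3/2}$ used in \cite{Z}. Under \eqref{eq:window}, near each stable and statically nondegenerate solution, we prove the following.
\begin{enumerate}[(1)]
\item The scheme has a locally unique solution. For initial and terminal data in $C^{2+\beta}$, its error in the maximum norm is $O(\mu_h+\tau^{\beta/2})$.
\item Newton's method converges to it from a ball of fixed radius. For the stencil with $2^d$ points, the errors satisfy $e_n\le Ce_{n-1}^2$ with $C$ independent of the mesh. For the stencil with $2d$ points of \cite{Z} and $d\ge2$, the scheme is only piecewise smooth; then $e_n\le C(e_{n-1}+o(1))e_{n-1}$ at every step, and $e_n\le Ce_{n-1}^2$ eventually.
\item The Newton--SL iteration of \cite{CZ,Z}, whose Jacobian is inexact, also satisfies $e_n\le C(e_{n-1}+o(1))e_{n-1}$.
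\end{enumerate}
The coupling is local and need not be monotone. The lower bound in \eqref{eq:window} is not visible in the consistency error, but it is needed. Theorem~\ref{thm:sharp} shows, in dimension one, that if $h^2\ll\tau\ll1$ and $0<\mu_h\le C\sqrt\tau$, then for a suitable decreasing coupling the discrete Jacobian is singular at distance $O(\sqrt\tau)$ from a stable, statically nondegenerate solution.

We take the mild formulation and the elimination of the control block from \cite{Z}. Deducing discrete solutions and mesh independence from consistency and uniform invertibility is classical \cite{BRR,ABPR}, and the approach of \cite{BRR} was applied to MFG in \cite{BLS,Ber}. The compactness argument for uniform invertibility is in the spirit of \cite{Ans}, and Newton's method for piecewise smooth maps goes back to \cite{KS}. It is also known that the wide stencils of SL diffusion schemes \cite{Fer} treat some high frequencies poorly; see, for instance, the Fourier analysis in \cite{RR}. The main new ingredient is Lemma~\ref{lem:grad}, which bounds the resulting defect in the gradient estimate for the discrete heat semigroup by $\sqrt\tau/\mu_h$.

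All results are local and are set on the torus. We do not treat the reduced Jacobian-free solver of \cite{Z}, nor increasing couplings with $\tau\asymp h$.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:cont} deals with the continuous iterations. The scheme and its linear estimates are in Section~\ref{sec:sl}, the main theorem in Section~\ref{sec:newton}, and the sharpness result in Section~\ref{sec:sharp}. Section~\ref{sec:concl} concludes.

\section{The model}\label{sec:model}

Set $\T=\R^d/\mathbb Z^d$, $Q=(0,T)\times\T$ and $K[\phi](x)=\int_{\T}K(x,y)\phi(y)\dd y$. For a fixed $\eps>0$, the system of \cite{Z} is
\begin{equation}\label{eq:mfgc}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,Du,Z)=f(x,m),& u(T)=G,\\[2pt]
\partial_tm-\nu\Delta m+\dv(m\alpha)=0,& m(0)=m_0,\\[2pt]
Z=K[m\alpha]/(K[m]+\eps),&\alpha=-H_p(x,Du,Z).
\end{cases}
\end{equation}
The unknowns are the value function $u$, the density $m$ and the average control $Z$. Subscripts on $H$ and $f$ denote derivatives. We use the Lagrangian only along optimal controls, where
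\begin{equation}\label{eq:L}
L(x,a,Z)=-a\cdot p-H(x,p,Z)\qquad\text{for } a=-H_p(x,p,Z).
\end{equation}
The alignment model of \cite{AK21,Z} corresponds to
\begin{equation}\label{eq:align}
H(x,p,Z)=\tfrac12|p|^2-\lambda Z\cdot p .
\end{equation}

\subsection{Assumptions}
We keep the first four hypotheses of \cite{Z}, with a fixed $\beta\in(0,1)$.
\begin{enumerate}[(i)]
\item $\nu>0$, the functions $G$ and $m_0$ belong to $C^{2+\beta}(\T)$, and $m_0$ is a probability density.
\item $H$ is $C^3$ with locally Lipschitz third derivatives, and $H_{pp}$ is positive definite.
\item $f$ is $C^2$ on $\T\times\R$, and $f_{mm}$ is locally Lipschitz.
\item $K$ is smooth and nonnegative.
\end{enumerate}
The fifth hypothesis of \cite{Z} is the contraction condition $\sup|H_{pZ}|<1$. We do \emph{not} assume it.

\section{Newton iterations at the continuous level}\label{sec:cont}

\subsection{The Newton iterations}
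Let $C^{1,0}(\bar Q)$ be the space of functions $u$ with $u$ and $Du$ continuous on $\bar Q$. We work in $X=C^{1,0}(\bar Q)\times C^0(\bar Q)\times C^0(\bar Q;\R^d)$, where $w=(u,m,Z)$ has norm $\|w\|_X=\|u\|_\infty+\|Du\|_\infty+\|m\|_\infty+\|Z\|_\infty$. With $\Gamma_t$ the periodic kernel of $e^{t\nu\Delta}$, set
\[
\Tb[g](t)=\int_t^T\Gamma_{s-t}*g(s)\dd s,\qquad
\Tf[\dv F](t)=\sum_{i=1}^d\int_0^t\partial_i\Gamma_{t-s}*F_i(s)\dd s .
\]
The next lemma collects standard heat kernel estimates. It is proved in \cite[Lemma~3.1]{Z} for continuous data, by an argument that uses only their boundedness.

\begin{lemma}\label{lem:heat}
For bounded measurable $g$ and $F$,
\[
\|\Tb[g](t)\|_{C^1}\le C\int_t^T\frac{\|g(s)\|_\infty}{\sqrt{s-t}}\dd s,\qquad
\|\Tf[\dv F](t)\|_\infty\le C\int_0^t\frac{\|F(s)\|_\infty}{\sqrt{t-s}}\dd s .
\]
The operators $\Tb$, $D\Tb$ and $\Tf\circ\dv$ are bounded from $L^\infty$ to $C^{\beta/2,\beta}(\bar Q)$. In particular, $\Tb:L^\infty\to C^{1,0}(\bar Q)$ and $\Tf\circ\dv:L^\infty\to C^0(\bar Q)$ are compact.
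\end{lemma}

By the singular Gronwall inequality \cite[Lemma~7.1.1]{Hen}, for a bounded field $b$, $v\in C^{1,0}(\bar Q)$ and $\rho\in C^0(\bar Q)$,
\begin{equation}\label{eq:uniq}
v=\Tb[b\cdot Dv]\ \Longrightarrow\ v=0,\qquad \rho=\Tf[\dv(\rho b)]\ \Longrightarrow\ \rho=0 .
\end{equation}
On the open set $\{\min_{\bar Q}K[m]+\eps>0\}\subset X$, define
\[
\F(w)=\begin{pmatrix}u-\Gamma_{T-t}*G-\Tb[f(\cdot,m)-H(\cdot,Du,Z)]\\ m-\Gamma_t*m_0+\Tf[\dv(m\alpha)]\\ Z-K[m\alpha]/(K[m]+\eps)\end{pmatrix}.
\]
This map is composed of bounded linear operators and pointwise nonlinearities with locally Lipschitz derivatives. Hence it is $C^1$ with locally Lipschitz derivative. By a \emph{solution} of \eqref{eq:mfgc} we mean a zero $w^*=(u^*,m^*,Z^*)$ of $\F$ with $m^*\ge0$; this includes all classical solutions. The Newton iterations are
\begin{equation}\label{eq:newton}
D\F(w^{n-1})(w^n-w^{n-1})=-\F(w^{n-1}).
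\end{equation}

\subsection{Quadratic convergence}
A star denotes evaluation along a solution $w^*$, and $W^*=K[m^*]+\eps$. We have
\begin{equation}\label{eq:DF}
D\F(w^*)(v,\rho,\zeta)=\Big(v-\Tb[g],\ \ \rho+\Tf[\dv F],\ \ \zeta-\frac{K[F]-Z^*K[\rho]}{W^*}\Big),
\end{equation}
where
\begin{equation}\label{eq:gF}
g=\alpha^*\cdot Dv-H_Z^*\cdot\zeta+f_m^*\rho,\qquad F=\rho\alpha^*-m^*(H_{pp}^*Dv+H_{pZ}^*\zeta).
\end{equation}
The third component acts on $\zeta(t)$ by $I-A(t)$, where
\[
A(t)\zeta=-K\big[m^*(t)H_{pZ}^*(t)\zeta\big]/W^*(t),\qquad \zeta\in C^0(\T;\R^d).
\]

\begin{definition}
A solution $w^*$ is \emph{stable} if $D\F(w^*)$ is injective, as in \cite[Definition~3.2]{Z}. It is \emph{statically nondegenerate} if $I-A(t)$ is injective for every $t\in[0,T]$.
\end{definition}

\begin{theorem}\label{thm:cont}
Assume (i)--(iv) and let $w^*$ be a solution. Then $D\F(w^*)$ is an isomorphism of $X$ if and only if $w^*$ is stable and statically nondegenerate. In that case $u^*,m^*\in C^{1+\beta/2,2+\beta}(\bar Q)$, and there are $\eta,C>0$ such that, for $\|w^0-w^*\|_X\le\eta$, every step of \eqref{eq:newton} is uniquely solvable, $w^n\to w^*$, and
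\[
\|w^n-w^*\|_X\le C\|w^{n-1}-w^*\|_X^2\qquad(n\ge1).
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (sufficiency).} Since $K$ is smooth, $A(t)$ is compact on $C^0(\T;\R^d)$, and it is norm continuous in $t$. Under static nondegeneracy, the Fredholm alternative shows that $I-A(t)$ is invertible. The inverse is continuous in $t$, so
\begin{equation}\label{eq:Ainv}
\sup_{0\le t\le T}\|(I-A(t))^{-1}\|<\infty,
\end{equation}
and $I-A(\cdot)$ is an isomorphism of $C^0(\bar Q;\R^d)$. By Lemma~\ref{lem:heat}, the terms $\Tb[g]$ and $\Tf[\dv F]$ in \eqref{eq:DF} are compact. The rest is block triangular with diagonal $(I,I,I-A(\cdot))$. Thus $D\F(w^*)$ is Fredholm of index zero, and stability makes it an isomorphism.

\emph{Step 2 (necessity).} Stability is clearly necessary. Suppose $A(t_0)\zeta_0=\zeta_0$ with $\|\zeta_0\|_\infty=1$, and let $\zeta_j(t)=(1-j|t-t_0|)_+\zeta_0$. By Lemma~\ref{lem:heat}, the first two components of $D\F(w^*)(0,0,\zeta_j)$ are $O(j^{-1/2})$. The third is bounded by $\sup_{|t-t_0|\le1/j}\|A(t)-A(t_0)\|$, which tends to zero. Since $\|\zeta_j\|_\infty=1$, the operator $D\F(w^*)$ is not bounded below.

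\emph{Step 3 (convergence).} If $D\F(w^*)$ is an isomorphism, then $D\F(w)^{-1}$ exists and is bounded near $w^*$. The Newton step from $w$ has error $D\F(w)^{-1}[D\F(w)(w-w^*)-\F(w)]$, and this is $O(\|w-w^*\|_X^2)$ because $D\F$ is locally Lipschitz. It remains to take $\eta$ small.

\emph{Step 4 (regularity).} Lemma~\ref{lem:heat} gives $Du^*,m^*\in C^{\beta/2,\beta}(\bar Q)$. By \eqref{eq:Ainv}, the implicit function theorem applies to the third equation of \eqref{eq:mfgc} at each fixed time. Since $Z^*$ is continuous, $Z^*(t)$ is locally a Lipschitz function of $(Du^*(t),m^*(t))$ in the uniform norms. Hence $Z^*$ is $\frac\beta2$-H\"older in time. The same equation and (iv) then give $Z^*,DZ^*\in C^{\beta/2,\beta}$. Schauder theory \cite[Chapter~IV]{LSU} yields $u^*\in C^{1+\beta/2,2+\beta}$, so that $\alpha^*,D\alpha^*\in C^{\beta/2,\beta}$. The linear FP equation with drift $\alpha^*$ therefore has a solution in $C^{1+\beta/2,2+\beta}$, which equals $m^*$ by \eqref{eq:uniq}.
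\end{proof}

Static nondegeneracy cannot be dropped from the convergence statement.

\begin{proposition}\label{prop:counter}
There are data satisfying (i)--(iv) and a stable solution $w^*$ such that every neighborhood of $w^*$ in $X$ contains a point from which the Newton system has no solution.
\end{proposition}

\begin{proof}
Take $d=1$, $K\equiv1$, $f=0$, $G=0$, $m_0=1+\cos2\pi x$, and
\[
H=\tfrac12p^2-p\,\big(\lambda(x)Z+Z^2\big),\qquad\lambda(x)=\tfrac12+\eps+\cos2\pi x .
\]
Then $w^*=(0,m^*,0)$ with $m^*=1+e^{-4\pi^2\nu t}\cos2\pi x$ is a solution. Let $(v,\rho,\zeta)\in\ker D\F(w^*)$. Here $g=0$, so $v=0$. The third equation shows that $\zeta$ is independent of $x$ and that $(1-e^{-4\pi^2\nu t})\zeta(t)=0$. By continuity $\zeta=0$, and then $\rho=0$. Thus $w^*$ is stable.

For a constant $z\ne0$, let $\tilde m=m^*-4z\cos2\pi x$, and suppose that $(v,\rho,\zeta)\in X$ is a Newton increment at $(0,\tilde m,z)$. Since $H$ and $H_Z$ vanish at $p=0$, the first equation and \eqref{eq:uniq} give $v=0$. The second gives $\tilde m(0)+\rho(0)=m_0$, so $\rho(0)$ has mean zero. At $t=0$, the third says that $\zeta(0)$ is a constant and that
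\begin{align*}
(1+\eps)(z+\zeta(0))&=\int m_0\,(\lambda z+z^2)\dd x+\zeta(0)\int\tilde m(0)\,(\lambda+2z)\dd x\\
&=(1+\eps)z+z^2+(1+\eps)\zeta(0).
\end{align*}
This contradicts $z\neq0$.
\end{proof}

\subsection{Contractive and monotone interactions}
In terms of $H$, the infinitesimal monotonicity condition of \cite{Z} is the following. For all $t\in(0,T]$, all $\rho\in C^0(\T)$ of mean zero and all $b\in C^0(\T;\R^d)$,
\begin{equation}\label{eq:M}\tag{M}
\int_{\T}\Big(m^*b\cdot(H_{pp}^*)^{-1}H_{pZ}^*\zeta-\rho\,H_Z^*\cdot\zeta\Big)\dd x\ge0,\quad\text{where }\ \zeta=\frac{K[\rho\alpha^*+m^*b]-Z^*K[\rho]}{W^*}.
\end{equation}

\begin{proposition}\label{prop:suff}
Under (i)--(iv), a solution $w^*$ is statically nondegenerate in each of these cases:
\begin{enumerate}[(a)]
\item $|H_{pZ}^*|\le1$ on $\bar Q$;
\item $H$ is given by \eqref{eq:align} with $\lambda\in(-\infty,1]$, and $K$ is a symmetric positive semidefinite kernel;
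\item \eqref{eq:M} holds.
\end{enumerate}
If \eqref{eq:M} holds and $f_m\ge0$, then $w^*$ is also stable.
\end{proposition}

\begin{proof}
In case (a), $\|A(t)\|\le\max K[m^*]/W^*<1$. For the other cases, let $\zeta=A(t)\zeta$.

In case (b), $W^*\zeta=\lambda K[m^*\zeta]$. Multiplying by $m^*\zeta$ and using the Cauchy--Schwarz inequality,
\[
\int W^*m^*|\zeta|^2\le\int m^*\zeta\cdot K[m^*\zeta]\le\int K[m^*]\,m^*|\zeta|^2 .
\]
Since $\eps>0$, we get $m^*\zeta=0$, and then $\zeta=0$.

In case (c), the inequality \eqref{eq:M} extends to $t=0$ by continuity. With $\rho=0$ and $b=-H_{pZ}^*\zeta$, it reads $\int m^*b\cdot(H_{pp}^*)^{-1}b\le0$. Hence $m^*b=0$ and $\zeta=K[m^*b]/W^*=0$.

The last assertion follows by the argument of \cite[Lemma~3.6 and Proposition~3.7]{Z}, which does not use contraction. Let $(v,\rho,\zeta)\in\ker D\F(w^*)$ and $b=-H_{pp}^*Dv-H_{pZ}^*\zeta$. The duality identity $\int_Q(g\rho-F\cdot Dv)=0$ becomes
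\[
\int_Q\Big(m^*b\cdot(H_{pp}^*)^{-1}b+f_m^*\rho^2\Big)+\int_Q\Big(m^*b\cdot(H_{pp}^*)^{-1}H_{pZ}^*\zeta-\rho H_Z^*\cdot\zeta\Big)=0 .
\]
So $m^*b=0$. Then \eqref{eq:DF} and \eqref{eq:uniq} give in turn $\rho=0$, $\zeta=0$ and $v=0$.
\end{proof}

By (a), Theorem~\ref{thm:cont} contains \cite[Theorem~3.3]{Z}.

\section{Semi-Lagrangian schemes for MFGC}\label{sec:sl}

\subsection{The discrete system}
Let $h=1/N$, $\tau=T/N_t$, $t_k=k\tau$ and $\mathcal G_h=h\mathbb Z^d/\mathbb Z^d$. For $z\in h\mathbb Z^d$, let $S_z\phi=\phi(\cdot+z)$. We write $D_i^\pm$ for the forward and backward differences in the direction $e_i$, and $\dv^-F=\sum_iD_i^-F_i$. The centered gradient and divergence are $D_h$ and $\dv_h$, multilinear interpolation is $\mathcal I$, and $K_h[\phi](x)=h^d\sum_{y\in\mathcal G_h}K(x,y)\phi(y)$. Continuous functions are identified with their restrictions to the grid.

We treat two sets of diffusive displacements, which coincide for $d=1$:
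\[
\begin{aligned}
&\text{the \emph{axis stencil}}&\Xi&=\{\pm\sigma e_1,\dots,\pm\sigma e_d\},&\sigma&=\sqrt{2d\nu\tau};\\
&\text{the \emph{corner stencil}}&\Xi&=\{-\sigma,\sigma\}^d,&\sigma&=\sqrt{2\nu\tau}.
\end{aligned}
\]
The first is used in \cite{Z}. The second is the usual weak Euler approximation of Brownian increments. For a grid vector field $a$, define the stochastic matrix
\[
B[a]\phi(x)=\frac1{\#\Xi}\sum_{y\in\Xi}\mathcal I[\phi]\big(x+\tau a(x)+y\big).
\]
With $a^k=-H_p(\cdot,D_hU^k,Z^k)$ and $m_{0,h}=m_0/(h^d\sum_{\mathcal G_h}m_0)$, the scheme \cite[(4.1)--(4.3)]{Z} is
\begin{equation}\label{eq:sl}
\begin{cases}
U^k=B[a^k]U^{k+1}+\tau\big(L(\cdot,a^k,Z^k)+f(\cdot,M^k)\big),&0\le k<N_t,\\[2pt]
M^{k+1}=B[a^k]^\top M^k,&0\le k<N_t,\\[2pt]
Z^k(K_h[M^k]+\eps)=K_h[M^ka^k],&0\le k\le N_t,\\[2pt]
U^{N_t}=G,\qquad M^0=m_{0,h}.
\end{cases}
\end{equation}

\subsection{Admissible meshes}
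Write $\sigma/h=r+\theta$ with $r$ an integer and $0\le\theta<1$. A mesh is \emph{admissible} if $r\ge1$ and $\theta\ne0$. We then set $\vartheta=\theta(1-\theta)$ and
\begin{equation}\label{eq:params}
\mu_h=\frac{\vartheta h^2}{\tau},\qquad\gamma_h=\frac{\sqrt\tau}{\mu_h}=\frac{\tau^{3/2}}{\vartheta h^2},\qquad\delta_h=\mu_h+\tau^{\beta/2},\qquad\omega_h=\gamma_h+\delta_h .
\end{equation}
Since $\sqrt\tau=\gamma_h\mu_h$, condition \eqref{eq:window} means that $\omega_h\to0$. In this section and the next, meshes are admissible with $\omega_h\le1$, and the positive constants $C,c$ do not depend on the mesh. In particular,
\begin{equation}\label{eq:rel}
h\le C\sqrt\tau,\qquad\sqrt\tau\le\min(\mu_h,\gamma_h),\qquad\frac{\tau}{\vartheta h}\le C\gamma_h .
\end{equation}

\subsection{The diffusion step}
Let $P=B[0]$. Let $\mathsf p$ be the probability on $\mathbb Z$ with mass $\frac{1-\theta}2$ at $\pm r$ and $\frac\theta2$ at $\pm(r+1)$, and let $P_i=\sum_j\mathsf p(j)S_{jhe_i}$. Then $P=\frac1d\sum_iP_i$ for the axis stencil and $P=\prod_iP_i$ for the corner stencil.

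In both cases $P$ is symmetric and $P\phi(x)=\mathbb E\,\phi(x+Y)$, where $Y$ is a centered random grid vector with $|Y|_\infty\le2\sigma$. Its covariance is $(2\nu+\mu_h/d)\tau I$ in the first case and $(2\nu+\mu_h)\tau I$ in the second. Taylor's formula gives
\begin{equation}\label{eq:Pcons}
\|P\phi-\phi-\tau\nu\Delta\phi\|_\infty\le C\tau\delta_h\|\phi\|_{C^{2+\beta}} .
\end{equation}
Let $\kappa_k=\max_i\|D_i^+P^k\|$, in the operator norm of $\ell^\infty(\mathcal G_h)$. This sequence is nonincreasing.

\begin{lemma}[Gradient estimate]\label{lem:grad}
For every integer $J\ge1$,
\begin{equation}\label{eq:grad}
\tau\sum_{k=0}^{J-1}\kappa_k\le C\big(\sqrt{t_J}+\gamma_h\big).
\end{equation}
Consequently $\kappa_k\le Ct_k^{-1/2}$ whenever $t_k\ge\gamma_h^2$.
\end{lemma}

\begin{proof}
\emph{Step 1 (the symbol).} The Fourier transform of $\mathsf p$ is
\begin{equation}\label{eq:chi}
\chi(\xi)=(1-\theta)\cos r\xi+\theta\cos(r+1)\xi,\qquad|\xi|\le\pi .
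\end{equation}
Put $\psi=1-\chi^2$. Jensen's inequality gives $\psi\ge(1-\theta)\sin^2r\xi+\theta\sin^2(r+1)\xi$, and hence $|\chi'|\le(r+1)\sqrt\psi$. Moreover $\chi^2\le|1-\theta+\theta e^{\ii\xi}|^2=1-4\vartheta\sin^2(\xi/2)$. Let $r'\in\{r,r+1\}$ have weight at least $\frac12$ in \eqref{eq:chi}. Then
\begin{equation}\label{eq:psi}
\psi(\xi)\ge c\big(\sin^2r'\xi+\vartheta\xi^2\big).
\end{equation}

\emph{Step 2 (one dimension).} Let $q_k(j)=\mathsf p^{*k}(j-1)-\mathsf p^{*k}(j)$ and $\phi_k=\|q_k\|_{\ell^1(\mathbb Z)}$, so that $\hat q_k=(e^{\ii\xi}-1)\chi^k$. Fix $k\ge1$ and set $\ell=r\sqrt k\ge1$. By Step~1,
\[
|\chi^k|\le e^{-k\psi/2},\qquad|(\chi^k)'|\le2rk\sqrt\psi\,e^{-(k-1)\psi/2}\le C\ell e^{-k\psi/4}.
\]
As in the Carlson--Beurling inequality, Cauchy--Schwarz and Parseval yield
\[
\phi_k^2\le C\ell\sum_j\Big(1+\frac{j^2}{\ell^2}\Big)q_k(j)^2\le C\ell\int_{-\pi}^\pi(\xi^2+\ell^{-2})\,e^{-k\psi/2}\dd\xi .
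\]
Split $[-\pi,\pi]$ into the sets $\{|\xi-j\pi/r'|\le\pi/(2r')\}$, $|j|\le r'$. On the $j$th set, \eqref{eq:psi} gives
\[
k\psi\ge c\,\ell^2(\xi-j\pi/r')^2+c\,\varsigma_kj^2,\qquad\varsigma_k=k\vartheta/r^2 .
\]
For $j\ne0$ we also have $\xi^2+\ell^{-2}\le Cj^2/r^2$ there. Integrating the Gaussians,
\[
\phi_k^2\le\frac C{\ell^2}+\frac C{r^2}\sum_{j\ge1}j^2e^{-c\varsigma_kj^2}\le\frac C{r^2k}+\frac C{r^2}\,\varsigma_k^{-3/2}e^{-c\varsigma_k/2}.
\]
Take square roots and sum over $k$. The function $\varsigma^{-3/4}e^{-c\varsigma/4}$ is decreasing and integrable on $(0,\infty)$, and $\phi_0=2\le r/\vartheta$. Therefore
\begin{equation}\label{eq:phisum}
\sum_{k<J}\phi_k\le C\Big(\frac{\sqrt J}r+\frac r\vartheta\Big).
\end{equation}

\emph{Step 3 (any dimension).} The $P_i$ are commuting contractions and $\|D_i^+P_i^k\|\le\phi_k/h$. For the corner stencil this gives $\kappa_k\le\phi_k/h$. For the axis stencil, expanding $P^k$ gives $\kappa_k\le h^{-1}\mathbb E\,\phi_{n_k}$, where $n_k$ counts the successes in the first $k$ of a sequence of independent trials of probability $1/d$. The expected time spent by $(n_k)$ at each integer is $d$, and $n_k\le k$. Hence $\sum_{k<J}\mathbb E\,\phi_{n_k}\le d\sum_{j<J}\phi_j$.

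In both cases, multiplying \eqref{eq:phisum} by $\tau/h$ and using $\sigma/2\le rh\le\sigma$ proves \eqref{eq:grad}. The last assertion follows from $t_k\kappa_k\le\tau\sum_{j<k}\kappa_j$.
\end{proof}

For a space-time grid function $g$ and $0\le k\le N_t$, define
\[
\Tb^h[g]^k=\tau\sum_{j=k}^{N_t-1}P^{j-k}g^j,\qquad\Tf^h[g]^k=\tau\sum_{j=0}^{k-1}P^{k-1-j}g^j .
\]
Let $E_hg\in L^\infty(Q)$ equal $g^k(x)$ on $[t_k,t_{k+1})\times(x+[0,h)^d)$.

\begin{lemma}\label{lem:duhamel}
Let $(\mathcal T^h,\mathcal T)$ be one of the pairs $(\Tb^h,\Tb)$, $(D_i^+\Tb^h,\partial_i\Tb)$, $(\Tf^h\circ D_i^-,\Tf\circ\partial_i)$. With maximum norms over the space-time grid:
\begin{enumerate}[(a)]
\item $\|\mathcal T^hg\|_\infty\le C\|g\|_\infty$;
\item $\|\mathcal T^h(S_z-I)g\|_\infty\le C\omega_h\|g\|_\infty$ for $z\in h\mathbb Z^d$ with $|z|_\infty\le2\sigma$;
\item $\sup_{\|g\|_\infty\le1}\|\mathcal T^hg-\mathcal TE_hg\|_\infty\to0$ as $\omega_h\to0$.
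\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\|P\|=1$ and \eqref{eq:grad}.

(b) Writing $S_z-I$ as a sum of shifted one-step differences gives $\|(S_z-I)P^k\|\le\min(2,C\sqrt\tau\kappa_k)$. This settles the first pair. For the other two, split $P^k$ into two factors of degree at least $\lfloor k/2\rfloor$. By Lemma~\ref{lem:grad}, the operator norm is at most
\[
2\tau\sum_{k<N_t}\kappa_k\min(2,C\sqrt\tau\kappa_k)\le4\tau\sum_{t_k<\gamma_h^2}\kappa_k+C\sqrt\tau\sum_{k=1}^{N_t}\frac1k\le C\gamma_h+C\sqrt\tau\log(1+N_t),
\]
where we used $\tau\le\gamma_h^2$. Since $\beta<1$, this is at most $C\omega_h$.

(c) Let $\hat P(q)$ be the eigenvalue of $P$ on $e^{2\pi\ii q\cdot x}$. The convolution kernel of $P^k$, with respect to the weight $h^d$, is
\[
\Gamma_k^h(x)=\sum_{q\in\mathbb Z^d\cap(-N/2,N/2]^d}\hat P(q)^ke^{2\pi\ii q\cdot x}.
\]
For fixed $q$, \eqref{eq:Pcons} implies $\hat P(q)^k-e^{-4\pi^2\nu|q|^2t_k}\to0$, uniformly for $t_k\le T$. Fix $t_\circ>0$. For $t_k\ge t_\circ$ and small $\omega_h$, Lemma~\ref{lem:grad} gives
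\[
\|(D_i^+)^{d+2}P^k\|\le\kappa_{\lfloor k/(d+2)\rfloor}^{\,d+2}\le C(t_\circ).
\]
The symbol of $D_i^+$ has modulus between $4|q_i|$ and $2\pi|q_i|$, so $|\hat P(q)|^k\le C(t_\circ)(1+|q|)^{-d-2}$. By dominated convergence, $\Gamma_k^h-\Gamma_{t_k}$ and $D_i^\pm\Gamma_k^h-\partial_i\Gamma_{t_k}$ tend to zero uniformly on the grid for $t_\circ\le t_k\le T$.

Since $\Gamma$ is smooth for positive times, the time lags of size at least $t_\circ$ contribute $o(1)\|g\|_\infty$ to $\mathcal T^hg-\mathcal TE_hg$. By \eqref{eq:grad} and Lemma~\ref{lem:heat}, the other lags contribute at most $C(\sqrt{t_\circ+\tau}+\gamma_h)\|g\|_\infty$. Let $\omega_h\to0$ and then $t_\circ\to0$.
\end{proof}

\subsection{The drift}
Set $\D[a]=(B[a]-P)/\tau$. Let $\Sigma$ be the set of $z\in h\mathbb Z^d$ within distance $h$ of $\Xi$ in the maximum norm. Its cardinality is bounded, and $|z|_\infty\le2\sigma$ on $\Sigma$. A sign vector $s\in\{\pm1\}^d$ is \emph{compatible} with $a\in\R^d$ if $s_ia_i\ge0$ for all $i$.

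\begin{lemma}\label{lem:drift}
There are polynomials $b^s_{i,z}$ on $\R^d$, indexed by $s\in\{\pm1\}^d$, $1\le i\le d$ and $z\in\Sigma$, of degree at most $d$ and with uniformly bounded coefficients, such that:
\begin{enumerate}[(a)]
\item $\sum_zb^s_{i,z}(a)=a_i$ for all $a$;
\item $b_{i,z}^s(a)$ has the same value $b_{i,z}(a)$ for all $s$ compatible with $a$; thus $b_{i,z}$ is Lipschitz on bounded sets, uniformly in the mesh;
\item if $a$ is a grid field with $\tau\|a\|_\infty\le\vartheta h$, then
\begin{equation}\label{eq:drift}
\D[a]\phi=\sum_{i,z}b_{i,z}(a)\,S_zD_i^+\phi,\qquad\D[a]^\top\phi=-\sum_{i,z}D_i^-S_{-z}\big(b_{i,z}(a)\phi\big).
\end{equation}
\end{enumerate}
For the corner stencil, the polynomials do not depend on $s$.
\end{lemma}

\begin{proof}
Fix $y\in\Xi$ and $s$. Let $j_i$ be $r$, $-r-1$ or $(s_i-1)/2$, according as $y_i$ is $\sigma$, $-\sigma$ or $0$. For $a\in\R^d$ put
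\[
R_i(a_i)=(1-\lambda_i)S_{j_ihe_i}+\lambda_iS_{(j_i+1)he_i},\qquad\lambda_i=(y_i+\tau a_i)/h-j_i .
\]
If $s$ is compatible with $a$ and $\tau|a|\le\vartheta h$, then $\lambda_i\in[0,1]$, and $\mathcal I[\phi](x+\tau a+y)=\prod_iR_i(a_i)\phi(x)$. Since $R_i(a_i)-R_i(0)=\tau a_iS_{j_ihe_i}D_i^+$,
\[
\prod_iR_i(a_i)-\prod_iR_i(0)=\tau\sum_ia_i\Big[S_{j_ihe_i}\prod_{l<i}R_l(a_l)\prod_{l>i}R_l(0)\Big]D_i^+ .
\]
Each bracket is a combination of shifts $S_z$, $z\in\Sigma$. Its coefficients sum to one and are polynomials in $\tau a/h$ with bounded coefficients, and $\tau/h\le C$ by \eqref{eq:rel}. Define $b^s_{i,z}(a)$ as $a_i$ times the coefficient of $S_z$ in the $i$th bracket, averaged over $y$. This gives (a) and the first formula in (c). The second follows by transposition.

If $a_l=0$, neither $R_l(0)$ nor the vanishing $l$th summand depends on $s_l$, which proves (b). For the corner stencil the case $y_i=0$ does not occur.
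\end{proof}

\section{Newton solvers for the semi-Lagrangian scheme}\label{sec:newton}

Throughout this section, (i)--(iv) hold and $w^*$ is a stable, statically nondegenerate solution. Constants may depend on $w^*$.

\subsection{Newton and Newton--SL iterations}
Let $X_h$ be the space of grid triples $w=(U^k,M^k,Z^k)_{0\le k\le N_t}$, with
\[
\|w\|_h=\|U\|_\infty+\|D^+U\|_\infty+\|M\|_\infty+\|Z\|_\infty .
\]
Write $(\phi^\sharp)^k=\phi^{k+1}$ and $a=-H_p(\cdot,D_hU,Z)$. Summing the first two equations of \eqref{eq:sl} against powers of $P$ turns the scheme into $\F_h(w)=0$, where
\[
\F_h(w)^k=\begin{pmatrix}
U^k-P^{N_t-k}G-\Tb^h\big[\D[a]U^\sharp+L(\cdot,a,Z)+f(\cdot,M)\big]^k\\[2pt]
M^k-P^km_{0,h}-\Tf^h\big[\D[a]^\top M\big]^k\\[2pt]
Z^k(K_h[M^k]+\eps)-K_h[M^ka^k]
\end{pmatrix}.
\]
The summation is a fixed invertible linear operation on the residual, so it does not change Newton iterates.

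We work in the ball $\mathbb B=\{\|w-w^*\|_h\le1\}$. There $a$ is uniformly bounded, so \eqref{eq:drift} holds for small $\omega_h$, by \eqref{eq:rel}. A \emph{sign field} $s$ assigns a sign vector to each space-time node. It is compatible with $w$ if it is compatible with $a$ at each node. Let $\F_h^s$ be the map obtained by using $b^s_{i,z}$ in \eqref{eq:drift}. Then $\F_h(w)=\F_h^s(w)$ whenever $s$ is compatible with $w$.

We consider iterations of the form
\begin{equation}\label{eq:iter}
\J(w^{n-1})(w^n-w^{n-1})=-\F_h(w^{n-1}).
\end{equation}
In \emph{Newton's method}, $\J(w)=D\F_h^s(w)$ for any $s$ compatible with $w$. This is the ordinary Jacobian for the corner stencil, and for the axis stencil whenever no component of $a$ vanishes.

For an increment $(V,\varrho,\zeta)$, set
\[
\dot a=-H_{pp}D_hV-H_{pZ}\zeta,\qquad\dot\D=\sum_{i,z}\big(\nabla b^s_{i,z}(a)\cdot\dot a\big)S_zD_i^+ .
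\]
By \eqref{eq:L}, the variations of the arguments of $\Tb^h$ and $\Tf^h$ are
\begin{gather}
\D[a]V^\sharp+\big\{\dot\D U^\sharp-\dot a\cdot D_hU\big\}-H_Z\cdot\zeta+f_m\varrho,\label{eq:varU}\\
\D[a]^\top\varrho+\dot\D^\top M.\label{eq:varM}
\end{gather}
In the \emph{Newton--SL method}, $\J(w)$ is obtained by dropping the term in braces in \eqref{eq:varU} and replacing $\dot\D^\top M$ by $-\dv_h(M\dot a)^\sharp$ in \eqref{eq:varM}. For the Hamiltonian \eqref{eq:align} and the axis stencil, this is the iteration \cite[(5.1)]{Z}, with initial datum $m_{0,h}$.

\subsection{Mesh-independent convergence}
We compare both choices of $\J$ with a direct discretization of \eqref{eq:DF}, namely
\[
\Lh(V,\varrho,\zeta)=\big(V-\Tb^h[g_h],\ \ \varrho+\Tf^h[\dv^-F_h],\ \ W^*\zeta+Z^*K_h[\varrho]-K_h[F_h]\big),
\]
where
\[
g_h=\alpha^*\cdot D^+V^\sharp-H_Z^*\cdot\zeta+f_m^*\varrho,\qquad F_h=\varrho\alpha^*-m^*(H_{pp}^*D_hV+H_{pZ}^*\zeta).
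\]

\begin{lemma}\label{lem:inv}
There is $C_0$ such that, for $\omega_h$ small enough, $\Lh$ is invertible on $X_h$ and $\|\Lh^{-1}\|\le C_0$.
\end{lemma}

\begin{proof}
Since $X_h$ has finite dimension, a uniform lower bound suffices. If there is none, we find meshes with $\omega_h\to0$ and triples $(V_h,\varrho_h,\zeta_h)$ of norm one whose images under $\Lh$ tend to zero. The corresponding $g_h$ and $F_h$ are uniformly bounded. By Lemma~\ref{lem:heat}, along a subsequence,
\[
\Tb[E_hg_h]\to v\ \text{ in }C^{1,0}(\bar Q),\qquad-\Tf[\dv E_hF_h]\to\rho\ \text{ in }C^0(\bar Q).
\]
By Lemma~\ref{lem:duhamel}(c), the differences $V_h-v$, $D^+V_h-Dv$ and $\varrho_h-\rho$ tend to zero uniformly on the grid. Since $Dv$ is uniformly continuous, so do $D_hV_h-Dv$ and $D^+V_h^\sharp-Dv$.

By Step~1 of the proof of Theorem~\ref{thm:cont}, there is a continuous $\zeta$ for which the third component of $D\F(w^*)(v,\rho,\zeta)$ vanishes. Subtract this relation from the discrete one. As Riemann sums of continuous functions converge uniformly, we obtain on the grid
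\[
\zeta_h^k-\zeta(t_k)=\upsilon_h^k+o(1),\qquad\upsilon_h^k=-\frac{K_h\big[m^*(t_k)H_{pZ}^*(t_k)(\zeta_h^k-\zeta(t_k))\big]}{W^*(t_k)} .
\]
The second formula defines $\upsilon_h^k$ on all of $\T$, with uniformly bounded Lipschitz norm. Inserting the first formula into the second and replacing the sum by an integral gives $\upsilon_h^k=A(t_k)\upsilon_h^k+o(1)$, uniformly in $k$ and $x$. By \eqref{eq:Ainv}, $\upsilon_h^k\to0$ uniformly, and hence $\zeta_h-\zeta\to0$.

It follows that $E_hg_h\to g$ and $E_hF_h\to F$ uniformly, with $g,F$ given by \eqref{eq:gF}. Thus $D\F(w^*)(v,\rho,\zeta)=0$, and stability gives $(v,\rho,\zeta)=0$. This contradicts the normalization.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (i)--(iv) and let $w^*$ be a stable, statically nondegenerate solution. There are $\omega_0,\eta,C>0$ such that the following holds, for either stencil, on every admissible mesh with $\omega_h\le\omega_0$.
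\begin{enumerate}[(a)]
\item The scheme \eqref{eq:sl} has exactly one solution $w_h$ with $\|w_h-w^*\|_h\le2\eta$. Its density is nonnegative with unit mass, and
\[
\|w_h-w^*\|_h\le C\big(\mu_h+\tau^{\beta/2}\big).
\]
\item Let $\|w^0-w_h\|_h\le\eta$. For Newton's method and for the Newton--SL method, every step of \eqref{eq:iter} is uniquely solvable, and $e_n=\|w^n-w_h\|_h$ satisfies
\[
e_n\le\tfrac12e_{n-1},\qquad e_n\le C(e_{n-1}+\omega_h)\,e_{n-1}\qquad(n\ge1).
\]
\item For Newton's method with the corner stencil, and in particular when $d=1$,
\[
e_n\le Ce_{n-1}^2\qquad(n\ge1).
\]
For Newton's method with the axis stencil and $d\ge2$, this inequality holds with the same $C$ for all but finitely many $n$. The exceptional set may depend on the mesh and on the sequence of iterates.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the regularity from Step~4 of the proof of Theorem~\ref{thm:cont}. In particular, $\alpha^*$ and $m^*\alpha^*$ are $C^{1+\beta}$ in $x$, uniformly in $t$, and $Du^*$ is Lipschitz in $x$ and $\frac12$-H\"older in $t$. Error terms are measured in the maximum norm.

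\emph{Step 1 (consistency).} We show that
\begin{equation}\label{eq:cons}
\|\F_h(w^*)\|_h\le C\delta_h .
\end{equation}
At $w=w^*$ we have $a=\alpha^*+O(h)$, and $S_zD_i^+(u^*)^\sharp=\partial_iu^*+O(\sqrt\tau)$ for $z\in\Sigma$. By Lemma~\ref{lem:drift} and \eqref{eq:L},
\[
\D[a](u^*)^\sharp+L(\cdot,a,Z^*)=-H^*+O(\sqrt\tau).
\]
By \eqref{eq:Pcons} and the HJB equation, $(u^*-P(u^*)^\sharp)/\tau=f^*-H^*+O(\delta_h)$. Hence the first component of $\F_h(w^*)$ is $\Tb^h[O(\delta_h)]$.

For the density we keep the error of the drift in divergence form. By \eqref{eq:Pcons} and the FP equation,
\[
\big((m^*)^\sharp-Pm^*\big)/\tau=-\dv^-(m^*\alpha^*)+O(\delta_h).
\]
By Lemma~\ref{lem:drift}(a) and (b), $\sum_zS_{-z}(b_{i,z}(a)m^*)=m^*\alpha_i^*+O(\sqrt\tau)$. So the second component is
\[
P^k(m_0-m_{0,h})+\Tf^h\big[O(\delta_h)+\dv^-O(\sqrt\tau)\big]^k .
\]
The difference $m_0-m_{0,h}$ and the third component are $O(h)$, by quadrature of Lipschitz functions. Lemma~\ref{lem:duhamel}(a), the bound $\|\Tf^h\|\le T$ and \eqref{eq:rel} give \eqref{eq:cons}.

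\emph{Step 2 (comparison of the matrices).} We show that, for $w\in\mathbb B$ and each choice of $\J$,
\begin{equation}\label{eq:close}
\|\J(w)-\Lh\|\le C_1\epsilon,\qquad\epsilon=\|w-w^*\|_h+\omega_h .
\end{equation}
Take an increment of norm one. The coefficients $a$, $M$, $Z$, $K_h[M]+\eps$, $f_m$ and the derivatives of $H$ differ from their starred values by $O(\epsilon)$. This settles the third component.

Consider \eqref{eq:varU}. Both $S_zD_i^+U^\sharp$ and $(D_hU)_i$ equal $\partial_iu^*+O(\epsilon)$, and $\sum_z\nabla b^s_{i,z}(a)\cdot\dot a=\dot a_i$. So the term in braces is $O(\epsilon)$. Next, $b_{i,z}(\alpha^*)$ is uniformly Lipschitz in $x$, so
\[
\D[a]V^\sharp=\sum_{i,z}S_z\big(b_{i,z}(\alpha^*)D_i^+V^\sharp\big)+O(\epsilon).
\]
By Lemma~\ref{lem:duhamel}(b), deleting the shifts changes the images under $\Tb^h$ and $D^+\Tb^h$ by $O(\omega_h)$. The sum then becomes $\alpha^*\cdot D^+V^\sharp$. This settles the first component for both methods.

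The expression \eqref{eq:varM} equals
\[
-\sum_{i,z}D_i^-S_{-z}\Big(b_{i,z}(a)\varrho+\big(\nabla b^s_{i,z}(a)\cdot\dot a\big)M\Big).
\]
Deleting the shifts changes its image under $\Tf^h$ by $O(\omega_h)$, and leaves $-\dv^-(a\varrho+M\dot a)=-\dv^-(F_h+O(\epsilon))$. This proves \eqref{eq:close} for Newton's method.

For Newton--SL, we must also compare $\dv_h(M\dot a)^\sharp$ with $\dv^-(M\dot a)$. The centered difference is $\frac12(I+S_{he_i})D_i^-$, so Lemma~\ref{lem:duhamel}(b) allows us to replace $\dv_h$ by $\dv^-$. For $\phi=\dv^-(M\dot a)$, reindexing the sum gives
\[
\Tf^h[\phi^\sharp-\phi]^k=\Tf^h[(P-I)\phi]^k+\tau(\phi^k-P^k\phi^0).
\]
The first term is $O(\omega_h)$ by Lemma~\ref{lem:duhamel}(b), since $P-I=\mathbb E(S_Y-I)$. The second is $O(\tau/h)=O(\omega_h)$. This completes the proof of \eqref{eq:close}.

\emph{Step 3 (the discrete solution).} Let $R\le1$, and let $w,w'$ be within distance $R$ of $w^*$. Then
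\begin{equation}\label{eq:lip}
\|\F_h(w)-\F_h(w')-\Lh(w-w')\|_h\le C_1(R+\omega_h)\|w-w'\|_h .
\end{equation}
Indeed, $\F_h$ is Lipschitz on the segment $[w',w]$. This segment is covered by finitely many closed sets, on each of which one sign field $s$ is compatible. On such a set $\F_h=\F_h^s$, so their derivatives along the segment agree almost everywhere on it. Integrating \eqref{eq:close} gives \eqref{eq:lip}.

Choose $\eta\le\frac12$ and $\omega_0$ with $C_0C_1(2\eta+\omega_0)\le\frac18$. By Lemma~\ref{lem:inv} and \eqref{eq:lip}, the map $w\mapsto w-\Lh^{-1}\F_h(w)$ has Lipschitz constant at most $\frac18$ on the closed ball of radius $2\eta$ about $w^*$. By \eqref{eq:cons}, it moves $w^*$ by at most $C\delta_h$. After decreasing $\omega_0$, it has a unique fixed point $w_h$ in this ball, and $\|w_h-w^*\|_h\le C\delta_h\le\eta$. Nonnegativity and unit mass hold because the matrices $B[a^k]$ are stochastic. This proves (a).

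\emph{Step 4 (the iterations).} Suppose $e_{n-1}\le\eta$, and write $w=w^{n-1}$. By \eqref{eq:close}, $\J(w)$ is invertible with $\|\J(w)^{-1}\|\le2C_0$, and
\begin{equation}\label{eq:err}
w^n-w_h=\J(w)^{-1}\big[\J(w)(w-w_h)-\F_h(w)+\F_h(w_h)\big].
\end{equation}
Apply \eqref{eq:close} and \eqref{eq:lip} with $R=e_{n-1}+\|w_h-w^*\|_h\le2\eta$. We get $e_n\le4C_0C_1(R+\omega_h)e_{n-1}$, which implies both inequalities in (b) and closes the induction.

Each $\F_h^s$ is composed of uniformly bounded linear operators, by Lemma~\ref{lem:duhamel}(a), and of pointwise functions whose derivatives are uniformly bounded and Lipschitz on bounded sets. Hence $D\F_h^s$ is Lipschitz on $\mathbb B$, uniformly in $s$ and in the mesh. Suppose that the sign field $s$ chosen at $w$ also satisfies $\F_h^s(w_h)=\F_h(w_h)$. Then the bracket in \eqref{eq:err} is a Taylor remainder of $\F_h^s$, and $e_n\le Ce_{n-1}^2$.

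For the corner stencil this is always the case. For the axis stencil, $w^n\to w_h$, so for large $n$ the control of $w^{n-1}$ has the sign of the control of $w_h$ in every component and at every node where the latter is nonzero. Every $s$ compatible with $w^{n-1}$ is then compatible with $w_h$. This proves (c).
\end{proof}

\begin{remark}[Choice of the time step]
Let $\tau\asymp h^p$ with $\frac43<p<2$, and let $\theta\in[\frac14,\frac34]$. Then $\mu_h\asymp h^{2-p}$ and $\gamma_h\asymp h^{3p/2-2}$, so Theorem~\ref{thm:main} applies for small $h$. For $p=\frac32$ and $\beta\ge\frac23$, the error is $O(h^{1/2})$. By part (b), either method started within distance $\eta$ of $w_h$ reaches $e_n\le\delta_h$ in $O(\log\log(1/h))$ steps.

The restriction on $\theta$ is inexpensive. Adding one time step decreases $\sigma/h$ by an amount of order $\tau^{3/2}/h$, which tends to zero. So $\theta\in[\frac14,\frac34]$ can be arranged by multiplying $N_t$ by a factor $1+O(h/\sqrt\tau)$.
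\end{remark}

\section{Sharpness of the mesh condition}\label{sec:sharp}

A Fourier mode of wavelength $\sigma$ is unchanged by the displacements $\pm\sigma$. Only interpolation damps it, at a rate of order $\mu_h/\tau$. A decreasing local coupling acts on the same mode at a rate of order $\tau^{-1/2}$. The quotient of these two rates is $\gamma_h$, and we now show that it is a true obstruction. Consider, with any kernel $K$ satisfying (iv),
\begin{equation}\label{eq:ex}
d=1,\qquad H=\tfrac12p^2,\qquad f=-\Lambda(m-1),\qquad G=0,\qquad m_0=1 .
\end{equation}
These data also satisfy the contraction condition of \cite{Z}. The triple $w^*=(0,1,0)$ solves both \eqref{eq:mfgc} and \eqref{eq:sl}.

\begin{theorem}\label{thm:sharp}
Consider the data \eqref{eq:ex} with $\Lambda>0$.
\begin{enumerate}[(a)]
\item For all $\Lambda$ outside a countable set, $w^*$ is stable and statically nondegenerate.
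\item Take a sequence of admissible meshes with
\[
\tau\to0,\qquad h^2/\tau\to0,\qquad\liminf\gamma_h>\pi/\sqrt{2\nu\Lambda}.
\]
For all but finitely many of them, there is a constant $\bar M\in[1,1+C\sqrt\tau]$ such that the Jacobian of \eqref{eq:sl} at $(0,\bar M,0)$ is singular. Here $C$ is fixed along the sequence. Hence no ball of fixed radius about $w^*$ has uniquely solvable Newton steps on all these meshes.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $A(t)=0$. An element of $\ker D\F(w^*)$ is determined by $\rho$, and $\rho=-\Lambda\Tf[\dv D\Tb[\rho]]$. By Lemma~\ref{lem:heat} this is an eigenvalue problem for a compact operator, so it has nonzero solutions for at most countably many $\Lambda$.

(b) \emph{Step 1 (one Fourier mode).} For small $a$ we have $\D[a]=a\D_1$, with $\D_1=\frac12(S_{rh}+S_{-(r+1)h})D^+$. So the scheme is smooth near $(0,\bar M,0)$. By \eqref{eq:varU} and \eqref{eq:varM}, the first two equations for the kernel of its Jacobian are
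\[
V^k=PV^{k+1}-\tau\Lambda\varrho^k,\qquad\varrho^{k+1}=P\varrho^k-\tau\bar M\,\D_1^\top D_hV^k,\qquad V^{N_t}=\varrho^0=0 .
\]
The third equation determines $\zeta$ and imposes no constraint.

Let $j$ be an integer nearest to $1/\sigma$, and let $\xi=2\pi jh$. The function $\cos2\pi jx$ is an eigenfunction of $P$, with eigenvalue $\chi=\chi(\xi)$ given by \eqref{eq:chi}. It is also an eigenfunction of $\D_1^\top D_h$, with eigenvalue
\[
q=2h^{-2}\sin\xi\,\sin(\xi/2)\cos\big((r+\tfrac12)\xi\big).
\]
We look for $V^k=-\tau\Lambda y_k\cos2\pi jx$. Then $\varrho^k=(y_k-\chi y_{k+1})\cos2\pi jx$ for $k<N_t$, and the last forward step defines $\varrho^{N_t}$. The remaining conditions are
\begin{equation}\label{eq:rec}
\begin{gathered}
\chi y_{k+2}-(1+\chi^2)y_{k+1}+(\chi+\tau^2\Lambda q\bar M)\,y_k=0\qquad(0\le k\le N_t-2),\\
y_{N_t}=0,\qquad y_0=\chi y_1 .
\end{gathered}
\end{equation}

\emph{Step 2 (the coefficients).} We have $\xi\to0$ and $|(r+\theta)\xi-2\pi|\le\pi\sigma$. Hence $\tau q\to2\pi^2/\nu$. Applying $\cos t\ge1-\frac12(t-2\pi)^2$ to both terms of \eqref{eq:chi} gives
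\[
0\le1-\chi^2\le2(1-\chi)\le\pi^2\sigma^2+\vartheta\xi^2=O(\tau)+\Big(\frac{2\pi^2}\nu+o(1)\Big)\frac{\sqrt\tau}{\gamma_h}.
\]
In particular $\chi\to1$. Set $A_h=4\chi\tau\Lambda q$ and $B_h=(1-\chi^2)^2/\tau$. The assumption on $\gamma_h$ gives
\[
\limsup B_h<8\pi^2\Lambda/\nu=\lim A_h .
\]
So, on fine meshes and for $\bar M\in[1,2]$, the characteristic roots of \eqref{eq:rec} are $Re^{\pm\ii\varphi}$, where $R>0$ and $\varphi\in(0,\frac\pi2)$ depend continuously on $\bar M$, and
\[
\tan\varphi=\frac{\sqrt{\tau(A_h\bar M-B_h)}}{1+\chi^2}.
\]
Differentiating, we find $\mathrm d\varphi/\mathrm d\bar M\ge c\sqrt\tau$ on $[1,2]$.

\emph{Step 3 (resonance).} The nonzero sequence $y_k=R^k\sin((N_t-k)\varphi)$ satisfies the recurrence and $y_{N_t}=0$. The condition $y_0=\chi y_1$ becomes
\[
\Theta(\bar M):=\sin(N_t\varphi)-\chi R\sin((N_t-1)\varphi)=0 .
\]
As $\bar M$ runs over $[1,1+C\sqrt\tau]$, the angle $(N_t-1)\varphi$ increases by at least $cC(T-\tau)$. For $C$ large, it passes through two consecutive multiples of $\pi$. When $(N_t-1)\varphi=l\pi$, we have $\Theta=(-1)^l\sin\varphi$. Thus $\Theta$ changes sign on this interval, and it has a zero there.
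\end{proof}

Since $\gamma_h\ge4\tau^{3/2}/h^2$, part (b) applies to admissible meshes with $\tau\asymp h^p$ for every $\Lambda>0$ if $0<p<\frac43$, and for large $\Lambda$ if $p=\frac43$.

\begin{remark}
The term $\mu_h$ in Theorem~\ref{thm:main}(a) cannot be improved either. In \eqref{eq:ex}, take instead $\Lambda=0$ and $m_0=1+\cos2\pi x$. The discrete density is $M^k=1+\chi(2\pi h)^k\cos2\pi x$, with $\chi(2\pi h)=1-2\pi^2(2\nu+\mu_h)\tau+O(\tau^2)$. Since $\tau=o(\mu_h)$ as $\omega_h\to0$, the error at time $T$ is of exact order $\mu_h$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Stability and static nondegeneracy together characterize the solutions of \eqref{eq:mfgc} with an invertible linearization. Near such solutions, Newton's method converges at the continuous level, and uniformly on admissible SL meshes satisfying \eqref{eq:window}. For these solutions and meshes, this answers the questions of \cite{Z} on the existence and convergence of discrete solutions and on the convergence of the full discrete Newton iterations.

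The obstruction in Theorem~\ref{thm:sharp} uses a decreasing coupling. It does not conflict with the experiments of \cite{Z} with $\tau\asymp h$, in which $f$ is increasing. Whether a monotonicity assumption restores mesh independence in that regime is not settled here. Neither is the case of reflecting boundaries.

\end{document}
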